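# Isotonized Posteriors for Deconvolution of Any Order: Fractional Bayes–Chernoff Limits and Exact Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible intervals for the distribution function $F_0$ of $X$ at a point, based on observations of $Z=X+Y$ with known noise density $k$. Gili and Jongbloed derived the limit of the Isotonic Inverse Posterior for nonnegative noise with $0<k(0)<\infty$. Among the Gamma and Weibull laws, this admits only the exponential. We treat noise of any order $\beta>0$, typified by $k(y)\sim cy^{\beta-1}$ at the origin. For $\beta\le 1/2$ the same posterior satisfies a Bernstein–von Mises theorem. For $1/2<\beta<3/2$ it converges at rate $n^{-1/(2\beta+1)}$ to a limit driven by two fractional Brownian motions with Hurst index $3/2-\beta$. A weighted isotonization, which needs no bandwidth, attains this rate for every $\beta>1/2$ and also handles two-sided ordinary smooth noise. In all cases we obtain credible intervals with asymptotically exact coverage, using a calibration that does not depend on $F_0$.

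## 1 Introduction

Many quantities are recorded only after a random delay or with an additive error. An infection, for instance, is noticed at the end of an incubation period, which is commonly modelled by a Gamma or Weibull law. The shape parameter $\beta$ of such a law determines how difficult it is to remove the delay. The limit theory of isotonic inverse methods has so far concerned the value $\beta=1$.

To fix the model, let $Z_i=X_i+Y_i$, $i\le n$, be i.i.d., with $X_i\sim F_0$ independent of $Y_i\sim k$. Unless stated otherwise, both summands are nonnegative. The observations have law $G_0$ and density $g_0=k*dF_0$. For $s>0$ put
$$e_s(y)=\frac{y^{s-1}}{\Gamma(s)}\mathbf 1_{\{y>0\}},\qquad\text{so that}\quad e_s*e_t=e_{s+t}.$$
Fix $T<\infty$. Suppose that a function $p$, vanishing on $(-\infty,0]$, solves
$$p*k=e_2\quad\text{on }[0,T].\tag{1.1}$$
Then $H_G(y)=\int p(y-z)\,dG(z)$ equals the convex function $\int_0^yF_0$ when $G=G_0$.

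Let $\hat F_G$ be the right derivative of the greatest convex minorant (GCM) of $H_G$ on $[0,T]$. Taking for $G$ the empirical measure $\mathbb G_n$ gives the Isotonic Inverse Estimator $\hat F_n$ of [6]. A prior $G\sim\mathrm{DP}(\alpha)$ has posterior $\mathrm{DP}(\alpha+n\mathbb G_n)$, and the induced law of $\hat F_G$ is the Isotonic Inverse Posterior (IIP) of Gili and Jongbloed [10]. They showed that, for $\beta=1$, its credible intervals can be recalibrated without estimating nuisance parameters.

We improve their theorem in two ways.

(i) **The same posterior for $0<\beta<3/2$.** We find the joint limit of the IIP and $\hat F_n$ throughout this range. There is a phase transition at $\beta=1/2$, at and below which no recalibration is needed. At $\beta=1$ we also cover noise densities with several jumps.

(ii) **Every higher order.** For $\beta\ge2$, equation (1.1) has no integrable solution. We introduce a weighted IIP and find its limit for every $\beta>1/2$, for one-sided and two-sided noise.

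In both cases we prove that the limiting calibration function is continuous, so that every coverage level is attainable.

#### Motivation and connections with the literature

The cube root limit of $\hat F_n$ is due to van Es, Jongbloed and van Zuijlen [6]; uniform noise is studied in [7]. Anevski [1] allows dependent data and other local behaviour of $F_0$, still for noise of order one. The Bayes–Chernoff distribution and the recalibration come from Chakraborty and Ghosal [4].

The case $\beta=1/2$ parallels Wicksell's problem, where a normal limit is known for the isotonic estimator [12] and for the isotonized posterior [11]. The three zones of rates separated by $\beta=1/2$ are familiar from Fourier estimators of distribution functions [5]; see also [8]. Fractional Brownian motion occurs in isotonic regression under long-range dependence [2]. Here the data are independent, and it is produced by the singularity of $p$.

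The weighted IIP combines two existing ideas. Max–min formulas and their averages are used in multivariate isotonic regression [9, 13], and Wang and Ghosal [17] apply them to posterior draws. Smooth local averages at all scales are used for testing in deconvolution in [15]. Our proof reduces conditional convergence to joint convergence of several draws, a device known from bootstrap theory [3].

## 2 Main results

Each of the first three conditions expresses that the noise has order $\beta$. The first concerns the IIP, and the next two are alternatives for the weighted IIP.

**Condition 1.** We have $0<\beta<3/2$, and (1.1) has a solution $p=e_{2-\beta}*\mu+r$. Here $\mu$ is a finite signed measure on $[0,T]$ with $\mu(\{0\})>0$, and $\mu\ge0$ if $\beta>1$. If $\beta\le1/2$, then $r=0$. Otherwise $r$ vanishes on $(-\infty,0]$ and is Hölder on $(-\infty,T]$ of some order $\gamma\in(3/2-\beta,1]$.

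**Condition 2.** We have $k=e_\beta*\nu$ a.e. on $[0,T]$, for a finite signed measure $\nu$ on $[0,T]$ with $\nu(\{0\})>0$. In this case $\mu$ denotes the convolution inverse of $\nu$ on $[0,T]$ (Lemma 7).

**Condition 3.** The variables $X,Y$ are real valued and $\mathrm E|Y|^\epsilon<\infty$ for some $\epsilon\in(0,1]$. The function $\hat k(\lambda)=\mathrm Ee^{i\lambda Y}$ has no zeros, and $\lambda^\beta\hat k(\lambda)\to c\in\mathbb C\setminus\{0\}$ as $\lambda\to+\infty$. In this case put $\mu=|c|^{-1}\delta_0$.

**Condition 4.** The function $F_0$ is differentiable at the point $x\in(0,T)$, with derivative $f_0(x)>0$. The density $g_0$ is bounded on $[0,T]$, and on $\mathbb R$ under Condition 3. If $\beta\ge1/2$, then $g_0(x)>0$ and $g_0$ is continuous at $x-a$ for every atom $a$ of $\mu$.

Boundedness and continuity of $g_0$ are automatic if $F_0$ has a bounded density. Put $\sigma_0^2=\sum_a\mu(\{a\})^2g_0(x-a)$, and define the rate $h_n$ and the constants $\sigma,c_x$ as follows.

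| | $h_n$ | $\sigma^2$ | $c_x$ |
|---|---|---|---|
| $\beta<1/2$ | $n^{-1/2}$ | $\operatorname{Var}\,(e_{1-\beta}*\mu)(x-Z)$ | $\sigma$ |
| $\beta=1/2$ | $(\log n/n)^{1/2}$ | $\sigma_0^2/(2\pi)$ | $\sigma$ |
| $\beta>1/2$ | $n^{-1/(2\beta+1)}$ | $\sigma_0^2$ | $(\sigma^2f_0(x)^{2\beta-1})^{1/(2\beta+1)}$ |

Write $\Pi_n$ for posterior probability. We first recall the result to be improved; it is not used in our proofs.

**Theorem 1** ([10, Theorem 2]). *Let $p$ be Hölder of order $\gamma>1/2$ on $(0,\infty)$ with $0<p(0+)<\infty$, and let $\alpha$ have a bounded density. Let $F_0$ have a continuous positive derivative near $x$. For independent two-sided Brownian motions $W_0,W_1$ and each $z$,*
$$\Pi_n\big(n^{1/3}(\hat F_G(x)-F_0(x))\le z\big)\rightsquigarrow \mathrm P\Big(\Big(\tfrac{4f_0(x)g_0(x)}{k(0)^2}\Big)^{1/3}\operatorname*{argmin}_t\{W_0(t)+W_1(t)+t^2\}\le z\,\Big|\,W_0\Big).$$

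For $1/2<\beta<3/2$, let $B_0,B_1,\dots$ be independent two-sided fractional Brownian motions with
$$\text{Hurst index }\mathsf H=\tfrac32-\beta,\qquad \operatorname{Var}B_j(1)=\frac1{\Gamma(2\mathsf H+1)\sin\pi\mathsf H}.$$
For $\beta\le1/2$, let $B_j(t)=tN_j$ with independent standard normal $N_j$. Let $\xi_0$ be the derivative at zero of the GCM of $B_0(t)+t^2/2$. For $j\ge1$, define $\xi_j$ in the same way from $B_0(t)+B_j(t)+t^2/2$.

**Theorem 2.** *Assume Conditions 1 and 4, and let $\alpha$ have a bounded density. For all $z_1,\dots,z_d\in\mathbb R$,*
$$\left(\frac{\hat F_n(x)-F_0(x)}{c_xh_n},\ \Big(\Pi_n\Big(\frac{\hat F_G(x)-F_0(x)}{c_xh_n}\le z_i\Big)\Big)_{i\le d}\right)\rightsquigarrow\Big(\xi_0,\ \big(\mathrm P(\xi_1\le z_i\mid B_0)\big)_{i\le d}\Big).\tag{2.1}$$

*(a) If $\beta>1/2$, then for each $z$,*
$$\mathrm P(\xi_1\le z\mid B_0)\overset d=\mathrm P\big(\operatorname*{argmin}_t\{B_0(t)+B_1(t)+t^2/2\}\le z\mid B_0\big).$$

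*(b) If $\beta\le1/2$, then $\xi_0$ is standard normal and, in probability,*
$$\sup_z\Big|\Pi_n\Big(\frac{\hat F_G(x)-\hat F_n(x)}{\sigma h_n}\le z\Big)-\Phi(z)\Big|\to0.$$

For $g_0$ as in Condition 4, Theorem 1 follows by Brownian scaling from the case $\beta=1$, $\mu=\delta_0/k(0)$.

There are two obstacles to going further with the IIP. For $3/2\le\beta<2$, the function $e_{2-\beta}$ is not locally square integrable. For $\beta\ge2$, Condition 2 gives $k(y)=O(y)$, so $(p*k)(y)=o(y)$ at zero for every integrable $p$, and (1.1) has no solution. We therefore change the isotonization. The slope of a GCM is a max–min of uniform averages over intervals, and we replace these by smooth averages.

Let $\beta>1/2$ and $b=\lfloor\beta\rfloor$. Fix a probability density $w\in C^{b+2}(\mathbb R)$, supported in $[0,1]$ and symmetric about $1/2$. The $\mathrm{Beta}(b+4,b+4)$ density will do. For $u<v$ put
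$$w_{u,v}(y)=\frac1{v-u}\,w\Big(\frac{y-u}{v-u}\Big),\qquad \chi_{u,v}(z)=\frac1{(v-u)^\beta}\,\chi\Big(\frac{z-u}{v-u}\Big),\tag{2.2}$$
where $\chi(z)=(-1)^b\int w^{(b)}(y)\,e_{b+1-\beta}(y-z)\,dy$. With $\hat w_{u,v}(\lambda)=\int e^{i\lambda y}w_{u,v}(y)\,dy$, define for $0\le u<v\le T$
$$\psi_{u,v}(z)=\begin{cases}\displaystyle\int\chi_{u,v}(z+a)\,d\mu(a)&\text{under Condition 2},\\[2mm] \displaystyle\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\Big\{\frac{e^{-i\lambda z}\hat w_{u,v}(\lambda)}{\hat k(-\lambda)}\Big\}\frac{d\lambda}\lambda&\text{under Condition 3}.\end{cases}\tag{2.3}$$
Write $G\psi=\int\psi\,dG$. By Lemma 8, $G_0\psi_{u,v}=\int w_{u,v}F_0$. The *weighted IIP* is the posterior law of
$$\tilde F_G(x)=\frac12\Big\{\sup_{0\le u<x}\ \inf_{x\le v\le T}G\psi_{u,v}+\inf_{x<v\le T}\ \sup_{0\le u\le x}G\psi_{u,v}\Big\}.$$
This function is nondecreasing in $x$ and involves no bandwidth. We write $\tilde F_n$ when $G=\mathbb G_n$.

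To describe the limit, let $\Delta=\{(u,v):u\le0\le v,\ u<v\}$ and $D(u,v)=(u+v)/2$. For a function $V$ on $\Delta$, set
$$L(V)=\sup_{u<0}\inf_{v\ge0}V(u,v),\qquad U(V)=\inf_{v>0}\sup_{u\le0}V(u,v),\qquad \operatorname{Iso}(V)=\tfrac12\{L(V)+U(V)\}.$$
Let $\mathbb W_j(u,v)=\int\chi_{u,v}\,dW_j$, for independent two-sided Brownian motions $W_j$. The Fourier transform of $\chi$ is $(i\lambda)^{\beta-1}\hat w(\lambda)$, so
$$\mathrm E\,\mathbb W_j(\theta)\mathbb W_j(\theta')=\frac1{2\pi}\int\hat w_\theta(\lambda)\overline{\hat w_{\theta'}(\lambda)}\,|\lambda|^{2\beta-2}d\lambda,\qquad\theta,\theta'\in\Delta.\tag{2.4}$$

**Theorem 3.** *Let $\beta>1/2$ be arbitrary. Assume Condition 4 and either Condition 2 or Condition 3, and let $\alpha$ be any finite measure on the sample space. Then (2.1) holds with $\tilde F_n,\tilde F_G,\mathbb W_0$ in place of $\hat F_n,\hat F_G,B_0$, and with*
$$\xi_0=\operatorname{Iso}(D+\mathbb W_0),\qquad \xi_j=\operatorname{Iso}(D+\mathbb W_0+\mathbb W_j),\quad j\ge1.\tag{2.5}$$

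**Proof of Theorems 2 and 3.** The lemmas used below are proved in the appendices. Write $h=h_n$.

In the setting of Theorem 2, let $w$ be the uniform density on $[0,1]$, and put
$$\chi(z)=e_{2-\beta}(1-z)-e_{2-\beta}(-z),\qquad \mathbb W_j(u,v)=\frac{B_j(v)-B_j(u)}{v-u}.$$
Keep the notation (2.2). For $\beta>1/2$, the Mandelbrot–Van Ness representation [14] again gives $\mathbb W_j(u,v)=\int\chi_{u,v}\,dW_j$. By Lemma 6(c), formula (2.5) holds in this setting too.

*Step 1: several posterior draws.* Fix $J$. For $1\le j\le J$, let $Q_j$ be a Gamma process with shape measure $\alpha$ and let $\varepsilon_{ji}$ be standard exponential variables, all independent of each other and of the data. Put $Q_0=0$ and $\varepsilon_{0i}=1$, and define
$$\Lambda_j=Q_j+\sum_{i=1}^n\varepsilon_{ji}\delta_{Z_i},\qquad G^j=\frac{\Lambda_j}{\Lambda_j(\mathbb R)},\qquad \bar\Lambda_j=\frac{\Lambda_j(\mathbb R)}n.$$
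Then $G^0=\mathbb G_n$, the measures $G^1,\dots,G^J$ are conditionally independent posterior draws, and $\bar\Lambda_j\to1$ in probability. Let $\zeta_n^j=h^{-1}(\hat F_{G^j}(x)-F_0(x))$, with $\tilde F$ replacing $\hat F$ for Theorem 3.

*Step 2: local fields.* Let $\Delta_n$ consist of the $(u,v)\in\Delta$ with $x+hu\ge0$ and $x+hv\le T$. For Theorem 3, put $\psi^n_{u,v}=\psi_{x+hu,x+hv}$.

For Theorem 2, the paths of $H_G$ are unbounded near every observation in $[0,T)$ when $\beta>1$. We separate these peaks by setting
$$\kappa_n(y)=\frac{y_+\,(y\vee n^{-1})^{-\beta}}{\Gamma(2-\beta)},\qquad S_n=e_{2-\beta}-\kappa_n\ge0,\qquad p_n=\kappa_n*\mu+r,$$
and we put
$$\psi^n_{u,v}(z)=\frac{p_n(x+hv-z)-p_n(x+hu-z)}{h(v-u)}.$$
In both settings define, on $\Delta_n$ and $\Delta$ respectively,
$$V_n^j(u,v)=\frac{\Lambda_j\big(\psi^n_{u,v}-F_0(x)\big)}{nh},\qquad V^j=f_0(x)D+\sigma(\mathbb W_0+\mathbf 1_{\{j\ge1\}}\mathbb W_j).$$

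To stay away from the corner $u=v=0$, let $\mathcal T_m=\{i2^{-m}:1\le i\le4^m\}$ and
$$L_m^-(V)=\max_{-u\in\mathcal T_m}\inf_{v\ge0}V(u,v),\qquad L_m^+(V)=\sup_{u\le0}\min_{v\in\mathcal T_m}V(u,v),$$
$$U_m^-(V)=\inf_{v\ge0}\max_{-u\in\mathcal T_m}V(u,v),\qquad U_m^+(V)=\min_{v\in\mathcal T_m}\sup_{u\le0}V(u,v).$$
Functionals of $V_n^j$ are computed within $\Delta_n$, with $n$ large. Clearly $L_m^-\le L\le L_m^+$ and $U_m^-\le U\le U_m^+$.

By Lemma 3, for fixed $m$ these four functionals of $V_n^0,\dots,V_n^J$ converge jointly in distribution to those of $V^0,\dots,V^J$. By Lemma 6(b), almost surely,
$$L_m^\pm(V^j)\to L(V^j),\qquad U_m^\pm(V^j)\to U(V^j)\qquad(m\to\infty).\tag{2.6}$$

*Step 3: upper and lower bounds.* For Theorem 3, we have exactly $\bar\Lambda_j\zeta_n^j=\operatorname{Iso}(V_n^j)$. This lies between $\frac12(L_m^-+U_m^-)(V_n^j)$ and $\frac12(L_m^++U_m^+)(V_n^j)$.

For Theorem 2, $\bar\Lambda_j\zeta_n^j$ is the right derivative at zero of the GCM of
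$$t\mapsto\bar\Lambda_jh^{-2}\{H_{G^j}(x+ht)-F_0(x)ht\}.$$
The slope of the chord of this function from $u$ to $v$ is
$$V_n^j(u,v)+\frac{E_n^j(v)-E_n^j(u)}{v-u},\qquad E_n^j(t)=\frac1{nh^2}\int(S_n*\mu)(x+ht-z)\,d\Lambda_j(z).$$
By Lemma 4, $E_n^j(t)\to0$ in probability for each fixed $t$, and $\inf_tE_n^j(t)\ge-o_P(1)$. Apply the two inequalities of Lemma 5, with $-u\in\mathcal T_m$ and $v\in\mathcal T_m$ respectively. This gives
$$L_m^-(V_n^j)-o_P(1)\le\bar\Lambda_j\zeta_n^j\le U_m^+(V_n^j)+o_P(1).$$
No uniform upper bound on the peaks is needed. Moreover $L(V^j)=U(V^j)$ by Lemma 6(c).

In both settings, let first $n\to\infty$ and then $m\to\infty$. By (2.6),
$$(\zeta_n^0,\dots,\zeta_n^J)\rightsquigarrow\big(\operatorname{Iso}(V^0),\dots,\operatorname{Iso}(V^J)\big)\overset d=c_x(\xi_0,\dots,\xi_J).\tag{2.7}$$
The last identity is immediate for $\beta\le1/2$, where $\mathbb W_j\equiv N_j$. For $\beta>1/2$, we have $\mathbb W_j(a\,\cdot)\overset d=a^{1/2-\beta}\mathbb W_j$, jointly in $j$. The functional $\operatorname{Iso}$ is positively homogeneous and invariant under dilations of $\Delta$. The choice $a=(\sigma/f_0(x))^{2/(2\beta+1)}$ gives $f_0(x)a=\sigma a^{1/2-\beta}=c_x$, as required.

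*Step 4: conditional probabilities.* Let $C_n(z)$ be the posterior probability in (2.1) at the point $z$. The $\xi_j$ have no atoms by Lemma 6(d). For bounded continuous $\varphi$ and any $z_1,\dots,z_J$, repetitions allowed, conditional independence and (2.7) yield
$$\mathrm E\Big[\varphi\Big(\frac{\zeta_n^0}{c_x}\Big)\prod_{j=1}^JC_n(z_j)\Big]=\mathrm E\Big[\varphi\Big(\frac{\zeta_n^0}{c_x}\Big)\prod_{j=1}^J\mathbf 1_{\{\zeta_n^j\le c_xz_j\}}\Big]\to\mathrm E\Big[\varphi(\xi_0)\prod_{j=1}^J\mathrm P(\xi_1\le z_j\mid\mathbb W_0)\Big].$$
Since $0\le C_n\le1$ and $\zeta_n^0$ is tight, these mixed moments determine the weak limit. This proves (2.1) and Theorem 3.

For Theorem 2(a), Lemma 6(c,d) shows that $\{\xi_1\le z\}$ is almost surely the event that $B_0(t)+B_1(t)+t^2/2-zt$ is minimized at some $t\ge0$. Substitute $t=z-s$. The processes $s\mapsto B_j(z-s)-B_j(z)$ have the same law and generate the same $\sigma$-fields as the $B_j$, which proves (a).

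For (b), by (2.7) the pair $(\zeta_n^1-\zeta_n^0,\zeta_n^2-\zeta_n^0)/\sigma$ tends to $(N_1,N_2)$. So the posterior probability in (b) has mean tending to $\Phi(z)$ and second moment tending to $\Phi(z)^2$. Monotonicity in $z$ makes the convergence uniform. ∎

We turn to coverage. In either setting, define
$$Z_\beta=\mathrm P(\xi_1\le0\mid\mathbb W_0),\qquad A_\beta(t)=\mathrm P(Z_\beta\le t).$$
The function $A_\beta$ depends only on $\beta$ and the chosen $w$. For the IIP with $\beta=1$, it is the Bayes–Chernoff distribution function of [4]. The next lemma is proved at the end of Appendix A.

**Lemma 1.** *The function $A_\beta$ is continuous on $\mathbb R$ and satisfies $A_\beta(1-t)=1-A_\beta(t)$. If $\beta\le1/2$, then $A_\beta(t)=t$ on $[0,1]$.*

Let $I_{n,\tau}$ be the closed interval between the $\tau/2$ and $1-\tau/2$ posterior quantiles of $\hat F_G(x)$, or of $\tilde F_G(x)$ in the setting of Theorem 3.

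**Corollary 1.** *Under the assumptions of Theorem 2 or Theorem 3, for $0<\tau<1$ the interval $I_{n,\tau}$ has length $O_P(h_n)$, and*
$$\mathrm P(F_0(x)\in I_{n,\tau})\to1-2A_\beta(\tau/2).$$
*For every $\delta\in(0,1)$ there is a $\tau$, depending only on $\delta,\beta,w$, for which this limit is $1-\delta$. If $\beta\le1/2$, it is $\tau=\delta$.*

*Proof.* We have
$$\{\tau/2\le C_n(0)<1-\tau/2\}\subset\{F_0(x)\in I_{n,\tau}\}\subset\{C_n(0)\ge\tau/2,\ C_n(0-)\le1-\tau/2\}.$$
Here $C_n(0)\rightsquigarrow Z_\beta$, and $\mathrm E[C_n(0)-C_n(0-)]=\mathrm P(\zeta_n^1=0)\to0$. Lemma 1 gives the limit. It also gives the existence of $\tau$, because $A_\beta(0)=0$ and $A_\beta(1/2)=1/2$. By Markov's inequality, the probability that an endpoint is farther than $Mh_n$ from $F_0(x)$ is at most $(2/\tau)\mathrm P(|\zeta_n^1|\ge M)$. This bounds the length. ∎

## 3 Examples

**Gamma and Weibull noise.** Let $k(y)=Cy^{\beta-1}\exp\{-(\lambda y)^d\}$ with $\beta,\lambda,d>0$. Expanding the exponential shows that Condition 2 holds with
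$$\nu(dy)=C\,\Gamma(\beta)\,\delta_0(dy)+C\sum_{i\ge1}\frac{(-\lambda^d)^i\,\Gamma(\beta+id)}{i!}\,e_{id}(y)\,dy.$$
The series is integrable on $[0,T]$, and bounded if $d\ge1$. The Gamma law has $d=1$ and the Weibull law has $d=\beta$. By Lemma 7, Theorem 2 covers both families for all shapes below $3/2$. Theorem 3 covers all shapes above $1/2$. For Gamma noise, $\sigma_0^2=\lambda^{-2\beta}g_0(x)$.

**Densities with jumps.** Every density of bounded variation on $[0,T]$ with $k(0+)>0$ satisfies Condition 2 with $\beta=1$ and $\nu=dk$, and hence Condition 1. The calibration of [4] therefore remains valid for the IIP, although $p$ may be discontinuous. For standard uniform noise and continuous $F_0$, we get $\mu=\sum_{0\le i\le T}\delta_i$ and $\sigma_0^2=F_0(x)$.

**Successive delays.** Condition 2 is preserved under convolution, and the orders add. Sums of uniform variables are thus covered, despite the zeros of their characteristic functions.

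**Two-sided errors.** Standard Laplace noise satisfies Condition 3 with $\beta=2$ and $c=1$. For a given $w$, it has the same calibration function as Gamma noise of shape two.

## 4 Conclusion

Nuisance-free uncertainty quantification by isotonized posteriors is not confined to noise of order one. The IIP has a normal limit for $\beta\le1/2$ and a fractional Bayes–Chernoff limit for $1/2<\beta<3/2$, and the weighted IIP covers all higher orders. For $\beta>1/2$, practical use requires simulating $A_\beta$ once for the given $\beta$ and $w$; we have not tabulated it. We also leave open the behaviour of the unweighted IIP for $3/2\le\beta<2$.

## Appendix A: Complementary results

We use the assumptions and notation of the proof in Section 2. The symbol $\mathbb W$ denotes a copy of $\mathbb W_0$. For $\theta=(u,v)\in\Delta_n$, put
$$f_\theta=\frac{\psi_\theta^n-F_0(x)}{\sqrt n\,h},\qquad D_n(\theta)=\frac1h\int w_\theta(t)\{F_0(x+ht)-F_0(x)\}\,dt,$$
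and let $K_R=\{(u,v)\in\Delta:R\le v-u\le2R\}$.

**Lemma 2.** *There are $\rho\in(0,1]$ and $\eta\in(0,1/2)$ such that the following hold for each $R_0>0$, with $\|f\|_{(n)}=\|f\|_{L^2(G_0)}+n^{\eta-1/2}\|f\|_\infty$.*

*(a) Uniformly in $n\ge3$, $R\ge R_0$ and $\theta,\theta'\in K_R\cap\Delta_n$,*
$$\|f_\theta\|_{(n)}\lesssim1,\qquad\|f_\theta-f_{\theta'}\|_{(n)}\lesssim(|\theta-\theta'|/R)^\rho.$$

*(b) $\sqrt n\,G_0f_\theta-D_n(\theta)\to0$, uniformly over $v-u\ge R_0$.*

*(c) $G_0(f_\theta f_{\theta'})\to\sigma^2\,\mathrm E\,\mathbb W(\theta)\mathbb W(\theta')$ for fixed $\theta,\theta'\in\Delta$, and $\sigma>0$.*

*Proof.* Since $\sqrt n\,h\ge1$, the constant $F_0(x)$ in $f_\theta$ does not affect (a). If $\beta\ge1/2$, then $\sqrt n\,h\to\infty$, and it does not affect (c) either.

*Parts (a) and (b) for Theorem 2.* Choose $\rho$ and $\eta$ with
$$(1-\beta)_+<\rho<\min(1,3/2-\beta),\qquad \eta=(3/2-\beta-\rho)/2.$$
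Let $\omega(t)$ equal $t$, $t\sqrt{\log(e+1/t)}$ or $t^{3/2-\beta}$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. Then
$$\sqrt n\,h^2\asymp\omega(h)\gtrsim h^{3/2-\beta},\qquad\omega(ht)\lesssim\omega(h)(t^\rho+t).$$
We have $0\le\kappa_n\le e_{2-\beta}$, and $|\kappa_n'(y)|\lesssim(y\vee n^{-1})^{-\beta}\le n^{\beta+\rho-1}y^{\rho-1}$ for a.e. $y>0$. Hence, for $0<t\le T$,
$$\int_{-\infty}^T\{\kappa_n(y)-\kappa_n(y-t)\}^2dy\lesssim\int_0^{2t}y^{2-2\beta}dy+t^2\int_t^Ty^{-2\beta}dy\lesssim\omega(t)^2,$$
$$\sup_y|\kappa_n(y)-\kappa_n(y-t)|\lesssim n^{\beta+\rho-1}t^\rho.$$

Consider $d_{s,t}(z)=\{p_n(x+ht-z)-p_n(x+hs-z)\}/(\sqrt n\,h^2)$. By Minkowski's inequality and boundedness of $g_0$, its part coming from $\kappa_n*\mu$ has $L^2(G_0)$ norm $\lesssim|t-s|^\rho+|t-s|$. As $nh\ge\sqrt n$, the supremum norm of this part is at most a multiple of
$$\sqrt n\,(nh)^{\beta+\rho-3/2}|t-s|^\rho\le n^{1/2-\eta}|t-s|^\rho.$$
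The part coming from $r$ is uniformly $O(h^{\gamma+\beta-3/2}|t-s|^\gamma)$, where the power of $h$ is positive. Thus $\|d_{s,t}\|_{(n)}\lesssim|t-s|^\rho+|t-s|$. Up to the constant term, $f_{u,v}=d_{u,v}/(v-u)$. Since $d_{u,v}-d_{u',v'}=d_{u,u'}+d_{v',v}$, part (a) follows.

Next, $0\le S_n\le e_{2-\beta}\mathbf 1_{(0,1/n]}$, so
$$\|S_n\|_{L^1}\lesssim n^{\beta-2}=o(h^2/\log n),\qquad\|S_n\|_{L^2}\lesssim n^{\beta-3/2}=o(\sqrt n\,h^2).\tag{A.1}$$
For $\beta>1/2$, the first relation amounts to $(2-\beta)(2\beta+1)>2$, that is, to $\beta<3/2$. For $\beta\le1/2$, it follows from $h^2\ge1/n$. With $p$ in place of $p_n$, the difference in (b) is zero by (1.1). So the actual difference is $O(\|S_n\|_{L^1}/(h^2R_0))$, which proves (b).

*Parts (a) and (b) for Theorem 3.* The difference in (b) is zero by Lemma 8. For (a), put $\ell=v-u$ and let $\nabla$ be the gradient in $(u,v)$. We show that, for $0\le u<v\le T$,
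$$\|\psi_{u,v}\|_\infty+\ell\|\nabla\psi_{u,v}\|_\infty\lesssim\ell^{-\beta},\qquad\|\psi_{u,v}\|_{L^2(G_0)}+\ell\|\nabla\psi_{u,v}\|_{L^2(G_0)}\lesssim\ell^{1/2-\beta}.\tag{A.2}$$
This gives (a) with $\rho=1$ and $\eta=1/4$, because $K_R\cap\Delta_n$ is convex, $\sqrt n\,h=h^{1/2-\beta}$ and $h^{-1/2}\le n^{1/4}$.

Under Condition 2, note that $\chi$ is $C^1$ and vanishes on $[1,\infty)$. Integration by parts for $z<-1$ gives $|\chi(z)|+(1+|z|)|\chi'(z)|\lesssim(1+|z|)^{-\beta}$. Therefore
$$|\chi_{u,v}(z)|+\ell|\nabla\chi_{u,v}(z)|\lesssim\ell^{-\beta}(1+|z-u|/\ell)^{-\beta}\mathbf 1_{\{z\le v\}},$$
and Minkowski's inequality yields (A.2).

Under Condition 3, split the integral in (2.3) at $\lambda=1$. Smoothness of $w$ gives
$$|\hat w_{u,v}(\lambda)|+\lambda^{-1}|\nabla\hat w_{u,v}(\lambda)|\lesssim(1+\ell\lambda)^{-b-2}.$$
The integral over $(0,1)$ is uniformly bounded by the proof of Lemma 8, and its gradient is bounded by the last display. For $\lambda\ge1$ we have $|1/\hat k(-\lambda)|\lesssim\lambda^\beta$. For the remaining integral, (A.2) then follows from Plancherel's theorem and
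$$\int_0^\infty\frac{\lambda^{\beta-1}\,d\lambda}{(1+\ell\lambda)^{b+1}}\lesssim\ell^{-\beta},\qquad\int_0^\infty\frac{\lambda^{2\beta-2}\,d\lambda}{(1+\ell\lambda)^{2b+2}}\lesssim\ell^{1-2\beta}.$$

*Part (c) under Condition 1 or 2.* By (A.1) and the bound on $r$, we may in both cases take $\psi^n_{u,v}(z)=\int\chi_{x+hu,x+hv}(z+a)\,d\mu(a)$.

If $\beta>1/2$, then $\chi\in L^2(\mathbb R)$ and
$$h^{2\beta-1}G_0(\psi^n_\theta\psi^n_{\theta'})=\iint\Big[\int\chi_\theta(y)\,\chi_{\theta'}\Big(y+\frac{a'-a}h\Big)g_0(x-a+hy)\,dy\Big]d\mu(a)\,d\mu(a').$$
The bracket is uniformly bounded by Cauchy–Schwarz, and tends to zero if $a\ne a'$. On the diagonal, $\mu\otimes\mu$ is carried by the atoms of $\mu$. There the bracket tends to $g_0(x-a)\int\chi_\theta\chi_{\theta'}$. Dominated convergence gives (c).

If $\beta=1/2$, put $q_h(y)=(\pi y)^{-1/2}\mathbf 1_{\{y>h\}}$. The function $\chi_\theta(y)-q_1(-y)$ is bounded and $O(|y|^{-3/2})$, hence square integrable. By scaling, $\psi^n_\theta$ differs from $\int q_h(x-a-\cdot)\,d\mu(a)$ by $O(1)$ in $L^2(G_0)$. The ratios
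$$\frac1{\log(1/h)}\int q_h(x-a-z)\,q_h(x-a'-z)\,g_0(z)\,dz$$
are uniformly bounded. They tend to zero for $a\ne a'$, and to $g_0(x-a)/\pi$ at an atom $a=a'$. Since $\log(1/h)/(nh^2)\to1/2$, we obtain (c).

If $\beta<1/2$, then $p'=e_{1-\beta}*\mu\in L^2[0,T]$. Continuity of translation gives $\psi_\theta^n\to p'(x-\cdot)$ in $L^2(G_0)$. By (b) the limit has mean $F_0(x)$, and the convergence in (c) follows. The limit vanishes on $\{Z>x\}$, an event of positive probability, while its mean is positive. Hence $\sigma>0$. For $\beta\ge1/2$, positivity follows from $g_0(x)>0$.

*Part (c) under Condition 3.* The term $1/2$ and the integral over $(0,1)$ in (2.3) are bounded, hence negligible. The rest of $h^\beta\psi_\theta^n(x+hy)$ is
$$\frac1\pi\int_h^\infty\operatorname{Im}\Big\{e^{-i\lambda y}\hat w_\theta(\lambda)\frac{h^\beta}{\hat k(-\lambda/h)}\Big\}\frac{d\lambda}\lambda.$$
The ratio $h^\beta/\hat k(-\lambda/h)$ is $O(\lambda^\beta)$ for $\lambda\ge h$, and tends to $\lambda^\beta/\bar c$. By Plancherel's theorem and dominated convergence, these functions of $y$ converge in $L^2(\mathbb R)$. The inner products of the limits equal $|c|^{-2}$ times (2.4). Finally, $g_0(x+hy)\to g_0(x)$ boundedly. ∎

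**Lemma 3.** *For fixed $m$, the variables $L_m^\pm(V_n^j)$ and $U_m^\pm(V_n^j)$, $0\le j\le J$, converge jointly in distribution to $L_m^\pm(V^j)$ and $U_m^\pm(V^j)$.*

*Proof.* By Lemma 2, $n^{-1/2}Q_jf_\theta=O_P(n^{-\eta})$ uniformly on $\{v-u\ge R_0\}$. Uniformly on the same set, therefore,
$$V_n^j=D_n+\mathbb X_n^j+o_P(1),\qquad \mathbb X_n^j(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{\varepsilon_{ji}f_\theta(Z_i)-G_0f_\theta\}.$$
Differentiability at $x$ and symmetry of $w$ give $D_n\to f_0(x)D$ locally uniformly. In particular $G_0f_\theta\to0$.

The third absolute moments of the summands of $\mathbb X_n^j(\theta)$ add up to $O(n^{-\eta})$. Also $\mathrm E\,\varepsilon_{ji}\varepsilon_{j'i}=1+\mathbf 1_{\{j=j'\ge1\}}$. Lyapunov's theorem and Lemma 2(c) give joint finite-dimensional convergence of the $V_n^j$ to the $V^j$.

Fix $q>\max(2/\rho,1/\eta)$. By Rosenthal's inequality,
$$\Big\|\frac1{\sqrt n}\sum_i\{\varepsilon_{ji}f(Z_i)-G_0f\}\Big\|_{L^q}\lesssim\|f\|_{L^2(G_0)}+n^{1/q-1/2}\|f\|_\infty\le\|f\|_{(n)}.$$
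So on $K_R\cap\Delta_n$ the increments of $\mathbb X_n^j$ are bounded in $L^q$ by a multiple of the metric $(|\theta-\theta'|/R)^\rho$. The packing numbers for this metric are $O(\epsilon^{-2/\rho})$, uniformly in $R$, and their $q$th roots are integrable at zero. These are the hypotheses of the chaining bound [16, Theorem 2.2.4 and Corollary 2.2.5]. It gives asymptotic equicontinuity on every $K_R$, and
$$\sup_n\ \sup_{R\ge1}\ \mathrm E\sup_{K_R\cap\Delta_n}|\mathbb X_n^j|<\infty.$$
Thus the $V_n^j$ converge jointly and weakly to the $V^j$, uniformly on compact subsets of $\Delta$. Summing over $R=M,2M,4M,\dots$ also gives, for $M\ge1$,
$$\mathrm E\sup_{v-u\ge M}\frac{|\mathbb X_n^j(u,v)|}{v-u}\lesssim\frac1M.\tag{A.3}$$

Since $F_0$ is monotone and $f_0(x)>0$, the ratio $\{F_0(x+t)-F_0(x)\}/t$ is bounded away from zero and infinity for $x+t\in[0,T]$. Hence there are $c_1,c_2>0$ with
$$c_1v-c_2|u|\le D_n(u,v)\le c_2v-c_1|u|.$$
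Combine this with (A.3), and let first $n\to\infty$ and then $M\to\infty$. In probability, $\inf_{v\ge M}V_n^j(u,v)\to\infty$ for $-u\in\mathcal T_m$, and $\sup_{u\le-M}V_n^j(u,v)\to-\infty$ for $v\in\mathcal T_m$. For these $u$ and $v$, the values $V_n^j(u,0)$ and $V_n^j(0,v)$ are tight.

So, with probability tending to one, the four functionals are unchanged by the restriction $|u|,v\le M$. The same holds for $V^j$ by Lemma 6(a). The restricted functionals are continuous for uniform convergence on a compact subset of $\Delta$, which proves the lemma. ∎

**Lemma 4.** *In the setting of Theorem 2, $E_n^j(t)\to0$ in probability for each $t$, and $\inf_tE_n^j(t)\ge-o_P(1)$, the infimum being over $x+ht\in[0,T]$.*

*Proof.* If $\beta>1$, then $E_n^j\ge0$ because $\mu\ge0$. As $g_0$ and the density of $\alpha$ are bounded, $\mathrm E\,E_n^j(t)\lesssim h^{-2}\|S_n\|_{L^1}\to0$.

If $\beta\le1$, then $S_n\lesssim n^{\beta-1}\mathbf 1_{(0,1/n]}$. Partition $[0,T]$ into $\lceil nT\rceil$ equal intervals $I$. Then
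$$\sup_t|E_n^j(t)|\lesssim n^{\beta-2}h^{-2}\max_I\Lambda_j(I).$$
For each $I$ we have $\mathrm E\exp\{\frac12\sum_i\varepsilon_{ji}\mathbf 1_I(Z_i)\}\le(1+G_0(I))^n\lesssim1$. A union bound gives $\max_I\Lambda_j(I)=O_P(\log n)$. Now use (A.1). ∎

**Lemma 5.** *Let $a_1<0<a_2$, and let $\phi:[a_1,a_2]\to(-\infty,\infty]$ be bounded below, finite at the endpoints and lower semicontinuous at zero. Let $s$ be the right derivative at zero of its GCM $\phi^\star$. If $u_0<0<v_0$ and $\phi(u_0),\phi(v_0)$ are finite, then*
$$\inf_{v\ge0}\frac{\phi(v)-\phi(u_0)}{v-u_0}\le s\le\sup_{u\le0}\frac{\phi(v_0)-\phi(u)}{v_0-u}.$$
*For fixed $u_0,v_0$, the functions in Step 3 satisfy these hypotheses almost surely.*

*Proof.* Put $\phi_0(t)=\phi(t)-\phi^\star(0)-st\ge0$. It suffices to show that $\phi_0$ has infimum zero on both $[0,a_2]$ and $[a_1,0]$.

If $\phi_0\ge\epsilon>0$ on $[0,a_2]$, then $\epsilon t/a_2$ is an affine minorant of $\phi_0$. This contradicts the definition of $s$. If the infimum on $[a_1,0]$ is positive, lower semicontinuity gives $\phi_0\ge\epsilon>0$ on $[a_1,\delta]$ for some $\delta>0$. Then $\epsilon(\delta-t)/(\delta-a_1)$ is an affine minorant which is positive at zero. This contradicts the definition of $\phi^\star(0)$.

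For the last assertion, $p$ is integrable and bounded below on $[0,T]$. So $H_{G^j}$ is bounded below, and almost surely finite at any fixed point. If $\beta>1$, it is lower semicontinuous by Fatou's lemma. If $\beta\le1$, then $p$ is bounded and has countably many discontinuities. Almost surely $G^j$ gives no mass to a given countable set, so $H_{G^j}$ is continuous at $x$. ∎

**Lemma 6.** *Let $V=c_1D+c_2\mathbb W$ with $c_1,c_2>0$. Statements (a)–(c) hold almost surely.*

*(a) $V$ is continuous. It tends to $+\infty$ as $v\to\infty$, locally uniformly in $u$, and to $-\infty$ as $u\to-\infty$, locally uniformly in $v$.*

*(b) $L_m^\pm(V)\to L(V)$ and $U_m^\pm(V)\to U(V)$, and the limits are finite.*

*(c) In the setting of Theorem 2, $L(V)=U(V)$ is the derivative at zero of the GCM of $\phi(t)=c_1t^2/2+c_2B(t)$. The minimizers of $\phi(t)-zt$ are positive if $z>L(V)$, and negative if $z<L(V)$.*

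*(d) The law of $\operatorname{Iso}(V)$ has no atoms.*

*Proof.* For $\beta\le1/2$, the field $\mathbb W$ is a single normal variable and all claims follow by inspection. Let $\beta>1/2$.

The reflection $V(u,v)\mapsto-V(-v,-u)$ fixes $D$. It preserves the law of $\mathbb W$, by (2.4) and symmetry of $w$, or by time reversal of $B$. It turns $L$ into $-U$ and $L_m^\pm$ into $-U_m^\mp$. So in (b) it suffices to consider $L$.

(a) The map $\theta\mapsto\chi_\theta$ is locally Hölder in $L^2(\mathbb R)$, so $\mathbb W$ has a continuous version. By scaling, $\mathrm E\sup_{K_R}|\mathbb W|\lesssim R^{1/2-\beta}$. Summing over dyadic $R$ shows that $\mathbb W(u,v)/(v-u)\to0$ almost surely as $v-u\to\infty$.

(b) The variables $2^{-i(\beta-1/2)}\mathbb W(0,2^{-i})$ form a nondegenerate stationary Gaussian sequence. Its covariances $\int\chi(y)2^{i/2}\chi(2^iy)\,dy$ tend to zero. It is therefore ergodic, and falls below $-1$ infinitely often. Consequently
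$$\inf_{v>0}V(0,v)=-\infty.\tag{A.4}$$
By (a), the function $\underline V(u)=\inf_{v>0}V(u,v)$ is finite and continuous on $(-\infty,0)$. Hence $L_m^-(V)\uparrow L(V)$.

The functions $\min_{v\in\mathcal T_m}V(u,v)$ are continuous on $(-\infty,0]$ and decrease to $\underline V(u)$. They are bounded by $V(u,1)$, which tends to $-\infty$ as $u\to-\infty$. By compactness their suprema are finite and decrease to $\sup_{u\le0}\underline V(u)$. By (A.4), this equals $L(V)$.

(c) Here $V(u,v)=(\phi(v)-\phi(u))/(v-u)$, and always $L\le U$. By (a), $\phi(t)-zt$ has a minimizer $t_z$, and $t_z\ne0$ by (A.4). If $t_z<0$, then $L(V)\ge\inf_vV(t_z,v)\ge z$. If $t_z>0$, then similarly $U(V)\le z$. No $z$ can therefore lie strictly between $L(V)$ and $U(V)$, and the statement about minimizers follows. As $z$ is a subgradient of the GCM at $t_z$, this also identifies the derivative at zero.

(d) By (a), there is a random $M_0\ge1$ with $V(u,1)<\underline V(-1)$ for $u<-M_0$. There is then $M_1\ge M_0$ with $V(u,v)>V(u,1)$ whenever $-M_0\le u\le0$ and $v>M_1$. Thus restriction to $[-M,M]^2$ does not change $L(V)$ for $M\ge M_1$. The same argument applies to $U$. So it suffices to show, for fixed $M$, that the restricted functional $\operatorname{Iso}_M(V)$ has no atoms.

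Take a smooth compactly supported $F$ equal to one on $[-M,M]$, and put $g=(e_\beta*F')\mathbf 1_{(-\infty,M]}\in L^2(\mathbb R)$. By (B.1) below, $\int\chi_{u,v}\,g=1$ for all $-M\le u<v\le M$. Let $W$ be the Brownian motion defining $\mathbb W$, and let $N=\int g\,dW/\|g\|_{L^2}^2$. On $\Delta\cap[-M,M]^2$ the Gaussian field $\mathbb W-N$ is uncorrelated with $N$, hence independent of it. Therefore
$$\operatorname{Iso}_M(V)=c_2N+\operatorname{Iso}_M(V-c_2N)$$
has a density. ∎

**Proof of Lemma 1.** If $\beta\le1/2$, then $Z_\beta=\Phi(-N_0)$ is uniform. Let $\beta>1/2$. Reflect both $\mathbb W_0$ and $\mathbb W_1$ as in the last proof. By Lemma 6(d), this gives $Z_\beta\overset d=1-Z_\beta$ and $\mathrm P(\xi_1\le0)=1/2$. It remains to exclude atoms of $Z_\beta$.

Expand the white noises $dW_0,dW_1$ in an orthonormal basis of $L^2(\mathbb R)$. The coefficients form independent standard normal sequences $\mathbf N,\mathbf N'$. With $\bar{\mathbf N}=(\mathbf N+\mathbf N')/\sqrt2$, we have $\mathbf 1_{\{\xi_1\le0\}}=\varphi(\bar{\mathbf N})$ for a measurable indicator $\varphi$. Thus
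$$Z_\beta=\Psi(\mathbf N),\qquad \Psi(\mathbf y)=\mathrm E\,\varphi\big((\mathbf y+\mathbf N')/\sqrt2\big).$$
Fix all but the first $d$ coordinates of $\mathbf y$. Then $\Psi$ is the convolution of a bounded function with a Gaussian density on $\mathbb R^d$, so it is real analytic. Each of its level sets is therefore Lebesgue null or all of $\mathbb R^d$.

It follows that, for every $d$, the event $\{Z_\beta=t\}$ agrees almost surely with an event independent of the first $d$ coordinates of $\mathbf N$. Its probability is thus zero or one.

Suppose that it is one. Let $P$ be a product of Hermite polynomials in distinct coordinates, of total degree $s\ge1$. Since $\mathrm E[P(\mathbf N)\mid\bar{\mathbf N}]=2^{-s/2}P(\bar{\mathbf N})$,
$$0=\mathrm E[Z_\beta P(\mathbf N)]=\mathrm E[\varphi(\bar{\mathbf N})P(\mathbf N)]=2^{-s/2}\,\mathrm E[\varphi(\bar{\mathbf N})P(\bar{\mathbf N})].$$
By completeness of the Hermite polynomials, $\varphi(\bar{\mathbf N})$ is constant. This is impossible for an indicator with mean $1/2$. ∎

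## Appendix B: The integral equation

The first lemma is the standard resolvent argument for Volterra equations; compare [6, Lemma 1].

**Lemma 7.** *Under Condition 2 there is a finite signed measure $\mu$ with $\mu*\nu=\delta_0$ on $[0,T]$ and $\mu(\{0\})=1/\nu(\{0\})$. Condition 1 holds if $\beta\le1$. It also holds if $1<\beta<3/2$ and $\nu$ has a bounded density on $(0,T]$.*

*Proof.* Write $\nu=c\delta_0+\nu_1$ with $\nu_1(\{0\})=0$. The norm $\int e^{-\lambda a}\,d|\cdot|(a)$ is submultiplicative under convolution, and $\nu_1$ has norm less than $c$ for large $\lambda$. So $\mu=\sum_{i\ge0}(-1)^ic^{-i-1}\nu_1^{*i}$ converges on $[0,T]$ and inverts $\nu$. For $\beta<2$, the function $p=e_{2-\beta}*\mu$ solves (1.1). This settles the case $\beta\le1$.

If $\nu_1$ has a bounded density, then so does $\mu-c^{-1}\delta_0=-c^{-1}\nu_1*\mu$. Call this density $q$. For $1<\beta<3/2$ we have $\|e_{2-\beta}(\cdot+t)-e_{2-\beta}\|_{L^1}\lesssim t^{2-\beta}$. Hence $r=e_{2-\beta}*q$ is Hölder of order $2-\beta$, and Condition 1 holds with the measure $c^{-1}\delta_0$. ∎

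**Lemma 8.** *Let $F$ be the distribution function of a finite signed measure with support bounded below. For both the smooth and the uniform weight,*
$$\int\chi_{u,v}(z)\,(e_\beta*dF)(z)\,dz=\int w_{u,v}(y)F(y)\,dy.\tag{B.1}$$
*In the setting of Theorem 3, $G_0\psi_{u,v}=\int w_{u,v}F_0$ for $0\le u<v\le T$.*

*Proof.* For the uniform weight, (B.1) follows from $e_{2-\beta}*e_\beta=e_2$. For the smooth weight, Fubini's theorem turns the left side into $(-1)^b\int w_{u,v}^{(b)}\,(e_{b+1}*dF)$, and $b$ integrations by parts give the right side.

Under Condition 2, $\mu*g_0=e_\beta*dF_0$ on $[0,T]$, and $\chi_{u,v}$ vanishes beyond $v$. So the second claim follows from (B.1).

Under Condition 3, $\hat w_{u,v}(\lambda)/\hat k(-\lambda)=1+O(\lambda^\epsilon)$ on $(0,1]$, uniformly in $u,v\in[0,T]$. There the integrand in (2.3) equals $-\sin(\lambda z)/\lambda+O(\lambda^{\epsilon-1})$. Its integrals over subintervals of $(0,1]$ are thus bounded uniformly in $z,u,v$. The integral over $[1,\infty)$ converges absolutely, uniformly in $z$. We may therefore take expectations inside:
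$$\mathrm E\,\psi_{u,v}(y+Y)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\{e^{-i\lambda y}\hat w_{u,v}(\lambda)\}\frac{d\lambda}\lambda=\int_y^\infty w_{u,v}.$$
The last step is the Gil-Pelaez inversion formula. Integrating with respect to $dF_0(y)$ completes the proof. ∎

## References

[1] D. Anevski (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.

[2] D. Anevski and O. Hössjer (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* 34.

[3] A. Bücher and I. Kojadinovic (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32.

[4] M. Chakraborty and S. Ghosal (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* 49.

[5] I. Dattner, A. Goldenshluger and A. Juditsky (2011). On deconvolution of distribution functions. *Ann. Statist.* 39.

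[6] B. van Es, G. Jongbloed and M. van Zuijlen (1998). Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.* 26.

[7] B. van Es and M. van Zuijlen (1996). Convex minorant estimators of distributions in nonparametric deconvolution problems. *Scand. J. Statist.* 23.

[8] J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

[9] K. Fokianos, A. Leucht and M. H. Neumann (2020). On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. *IEEE Trans. Inform. Theory* 66.

[10] F. Gili and G. Jongbloed (2026). Semiparametric uncertainty quantification via isotonized posterior for deconvolutions. arXiv:2602.18210.

[11] F. Gili, G. Jongbloed and A. van der Vaart (2025). Semiparametric Bernstein–von Mises phenomenon via isotonized posterior in Wicksell's problem. Preprint.

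[12] P. Groeneboom and G. Jongbloed (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* 23.

[13] Q. Han and C.-H. Zhang (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* 48.

[14] B. Mandelbrot and J. Van Ness (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* 10.

[15] J. Schmidt-Hieber, A. Munk and L. Dümbgen (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.* 41.

[16] A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

[17] K. Wang and S. Ghosal (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. *Ann. Statist.* 51.
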